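\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\bm X}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\ed}{e_{\rm det}}
\newcommand{\er}{e_{\rm ran}}
\newcommand{\TSE}{\mathrm{TSE}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{Delimiting the tractability of high-order interdependence via secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Permutation-invariant metrics of interdependence among $n$ variables combine up to $2^n$ entropies, and only combinations of the S-information and the O-information can be written with linearly many. We determine, up to factors polylogarithmic in $N$, how well each metric can be \emph{approximated} from on the order of $N$ adaptively chosen entropies, for $N$ between $n$ and an exponential in $n$. Errors are measured against the S-information, in the worst case over finite alphabets of any size. No deterministic procedure gains more than a factor $O(\log^3N)$ over fitting the S- and O-information and treating the extreme orders exactly. Random choices reduce the error of every metric at the rate $N^{-1/2}$, and this is optimal up to the same logarithmic factors. We also construct systems whose interdependence is concentrated at two distant orders, yet which agree on every entropy that a given deterministic procedure inspects.
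\end{abstract}

\maketitle

Information theory offers several ways to quantify dependencies among many variables, including the interaction information~\cite{mcgill}, the Tononi--Sporns--Edelman (TSE) complexity~\cite{tse}, and the S- and O-information~\cite{oinfo}. In large systems the choice between them is often dictated by the number of entropies they require~\cite{varley,review}.

Rosas, Gutknecht, Mediano and Gastpar~\cite{conj} organised these metrics by means of an entropic conjugation. They proved (Ref.~\cite{conj}, Prop.~3) that the S- and O-information span all metrics whose formulas contain linearly many entropies. That result concerns exact identities. An analyst, however, can accept a small error, spend a superlinear budget, choose each subset in the light of earlier answers, or draw subsets at random. It is therefore natural to ask how much more becomes tractable with these freedoms.

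This work answers the question for every metric, up to logarithmic factors, when the alphabets are unrestricted. The first three freedoms achieve little, even together. The fourth makes every metric accessible with linearly many entropies, at a nearly optimal rate of convergence. All proofs are deferred to the Appendix.

\vspace{.4cm}
\paragraph{Metrics and their cost.}

A \emph{system} is a random vector $\X=(X_1,\dots,X_n)$ with finite alphabets. For $a\subseteq I_n=\{1,\dots,n\}$, write $\X^a$ for the corresponding subvector and $-a$ for the complement of $a$. Let $r_k$ be the mean of $H(\X^a)$ over $|a|=k$. Then
\begin{equation}
u_k=2r_k-r_{k-1}-r_{k+1},\qquad 1\le k\le n-1,
\end{equation}
is the mean of $I(X_i;X_l|\X^a)$ over $|a|=k-1$ and distinct $i,l\notin a$. We call $k$ its \emph{order}. A \emph{metric} is a combination $\phi=\sum_kc_ku_k$. These are exactly the linear combinations of entropies that are permutation-invariant and vanish on independent variables~\cite{han,conj}. The conjugate $\phi^*$ has coefficients $c_{n-k}$. The four metrics named above have the following coefficients~\cite{conj}:
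\begin{align*}
\Sigma&:\ n, & \TSE&:\ k(n-k)/2,\\
\Omega&:\ n-2k, & \II&:\ (-1)^{k+1}\tbinom{n-2}{k-1}.
\end{align*}

Metrics add over independent copies of a system, so errors need a scale. We use the total interdependence
\begin{equation}\label{eq:U}
U=\sum_ku_k=\frac{\Sigma}{n}=r_1+r_{n-1}-r_n\le r_1 .
\end{equation}

\begin{definition}
An \emph{$N$-term procedure} adaptively selects at most $N$ subsets, receives their exact entropies, and outputs a number $A$. Its \emph{error} for $\phi$ is the least $e$ such that
\[
\E|A-\phi(\X)|\le e\,U(\X)\quad\text{for every system }\X .
\]
The infimum of the error is denoted by $\ed(\phi,N)$ for deterministic procedures and by $\er(\phi,N)$ for randomised ones.
\end{definition}

A formula with $N$ entropy terms is a special deterministic procedure. Throughout, $\log$ has base two, and implied constants are absolute.

\vspace{.4cm}
\paragraph{Sampling the order of interdependence.}

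If $U>0$, the numbers $\mu_k=u_k/U$ form a probability distribution over orders. The ratio $\Omega/\Sigma$ gives its mean, and conjugation reflects it. Although a single $\mu_k$ can involve exponentially many entropies, the distribution is cheap to sample exactly.

\begin{proposition}\label{prop:sample}
Suppose $U>0$. Once the $2n+1$ entropies in $\Sigma$ are known, independent samples from $\mu$ can be drawn with at most $2\lceil\log n\rceil$ further entropies each.
\end{proposition}

The sampler uses random orderings, as estimators of Shapley values do~\cite{castro}, followed by a bisection. Since $\phi=U\sum_kc_k\mu_k$, one collection of $O(n)$ entropies estimates each metric with error at most $\max_k|c_k|\sqrt{(\log n)/n}$.

\vspace{.4cm}
\paragraph{The cost of an arbitrary metric.}

Fix a budget $N$ with
\begin{equation}\label{eq:range}
n\le N\le\tfrac14\tbinom{n}{\lfloor n/3\rfloor},
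\end{equation}
and let $K$ be the least integer with $\binom nK\ge4N$. Then $2\le K\le n/3$, and $K$ stays bounded if $N$ is polynomial in $n$. Subsets of size below $K$ or above $n-K$ are few enough to be enumerated. The difficulty lies in the sizes in between.

\begin{definition}
Let $\bar c_k$ be the affine function of $k$ that equals $c_k$ at $k=K-1$ and $k=n-K+1$. The \emph{defect} of $\phi$ is
\[
d_N(\phi)=\max_{K\le k\le n-K}|c_k-\bar c_k| .
\]
\end{definition}

Affine coefficients describe the combinations of $\Sigma$ and $\Omega$. Within a factor of two, the defect is thus the uniform distance from $\phi$ to those combinations on the orders $K-1,\dots,n-K+1$. Our main result is that this number governs the cost of $\phi$.

\begin{theorem}\label{th:main}
There is an absolute constant $\gamma>0$ such that, for every metric $\phi$ and every $N$ satisfying Eq.~\eqref{eq:range},
\begin{align}
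\ed(\phi,N)&\ge\frac{\gamma\,d_N(\phi)}{\log^2\!N\,\log n},\label{eq:lowdet}\\
\er(\phi,N)&\ge\frac{\gamma\,d_N(\phi)}{\sqrt N\,\log^2\!N\,\log n}.\label{eq:lowran}
\end{align}
In the other direction,
\begin{align}
\ed(\phi,16N)&\le d_N(\phi),\label{eq:updet}\\
\er(\phi,24N)&\le d_N(\phi)\sqrt{(\log n)/N}.\label{eq:upran}
\end{align}
\end{theorem}

No sign or smoothness condition is imposed on the coefficients. Three consequences follow.
\begin{itemize}
\item[-] For a linear budget and large $n$ one has $K=2$. Zero error then forces $\phi$ to be a combination of $\Sigma$ and $\Omega$, which recovers the result of Ref.~\cite{conj}.
\item[-] For any polynomial budget, the best deterministic procedure is within a factor $O(\log^3N)$ of a fixed formula. That formula consists of $\Sigma$, $\Omega$ and boundedly many of the lowest and highest $u_k$.
\item[-] Random choices divide this error by $\sqrt N$, up to logarithmic factors, and no metric admits a larger gain.
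\end{itemize}

\vspace{.4cm}
\paragraph{Hiding the order of interdependence.}

Deterministic procedures can fail even on systems in which nearly all interdependence has a single order.

\begin{theorem}\label{th:hide}
For every $0<\delta<1/2$ there is $\gamma_\delta>0$ with the following property. Let $N\ge n$, and let the integers $n/4\le j<j'\le3n/4$ satisfy
\[
j'-j\le\gamma_\delta\,n/\log^2\!N .
\]
For every deterministic $N$-term procedure there are systems $\X$ and $\X'$ that give it identical answers, while
\[
\mu_j(\X)\ge1-\delta,\qquad\mu_{j'}(\X')\ge1-\delta .
\]
\end{theorem}

A polynomial budget therefore leaves an uncertainty of about $n/\log^2n$ in the dominant order. One sample from Prop.~\ref{prop:sample} identifies that order exactly with probability at least $1-\delta$. For fixed $\delta$ the separation is optimal apart from the factor $\log^2N$, since systems with equal $\Sigma$ and $\Omega$ must have $j'-j\le2\delta n$.

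The coefficients of the interaction information alternate in sign, so Th.~\ref{th:hide} gives an asymptotically exact answer for it.

\begin{corollary}\label{cor:II}
If $n\to\infty$ and $\log N=o(\sqrt n)$, then
\[
\ed(\II,N)=(1-o(1))\binom{n-2}{\lfloor n/2\rfloor-1}.
\]
\end{corollary}

This binomial coefficient bounds the error of the procedure that inspects nothing and outputs zero. To leading order, $2^{o(\sqrt n)}$ deterministically chosen entropies are thus of no use in the worst case.

\vspace{.4cm}
\paragraph{Single orders and TSE complexity.}

For the basis metrics $u_k$ there is no logarithmic gap.

\begin{proposition}\label{prop:uk}
If $4n\le N\le\frac14\binom nk$, then $\frac2{15}\le\ed(u_k,N)\le\frac12$ and $\er(u_k,N)=\Theta(N^{-1/2})$.
\end{proposition}

For TSE complexity the separation does not depend on our choice of scale. Say that a procedure has \emph{relative error} $\varepsilon$ if $\E|A-\TSE|\le\varepsilon\,\TSE$ for every system.

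\begin{proposition}\label{prop:tse}
For every $m\ge1$, a randomised $(2m+1)$-term procedure estimates $\TSE$ with relative error $\sqrt{2/m}$. There is an absolute $\gamma>0$ such that, for $2\le N\le2^{n/2-3}$, the relative error of an $N$-term procedure is at least $\gamma/\log^2\!N$ if it is deterministic, and at least $\gamma/(\sqrt N\log^2\!N)$ in general.
\end{proposition}

Hence $O(\varepsilon^{-2})$ random bipartitions suffice for every $n$. A deterministic procedure needs a number of entropies exponential in $\min\{n,\varepsilon^{-1/2}\}$.

\vspace{.4cm}
\paragraph{Building the hard systems.}

Oracle lower bounds for submodular functions often use matroids whose rank drops on a hidden family of sets~\cite{jensen,balcan}. Such functions need not be entropies of any distribution~\cite{zy}, so here the hard instances have to be built from random variables.

We use secret sharing schemes in which an arbitrary list decides which sets of $t$ parties learn the secret. Efficient schemes of this kind for long secrets are due to Applebaum and Arkis~\cite{aa} and to Applebaum \emph{et al.}~\cite{abfnp}. As we need short shares with exactly known entropies, App.~\ref{app:systems} gives a self-contained version. It combines Shamir's polynomials~\cite{shamir} with Potechin's idea of processing all Boolean functions at once~\cite{potechin}. We then use the secret as the leading coefficients of a polynomial evaluated by all $n$ variables. In this way a few variables control the order of interdependence of the whole system. The resulting perturbations can be combined to detect any departure of $c_k$ from an affine function (App.~\ref{app:lower}), with conjugation transferring the argument from low orders to high ones.

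\vspace{.4cm}
\paragraph{Conclusion.}

In the worst case, the special status of the S- and O-information survives approximation, adaptivity and any polynomial budget, up to logarithmic factors. It does not survive random sampling, which reaches every metric at a nearly optimal rate.

The lower bounds are asymptotic and use very large alphabets. They make no claim about procedures designed only for binary or Gaussian variables. We also leave open whether the logarithms in Eq.~\eqref{eq:lowdet} can be removed for all metrics, as they can for $u_k$ and $\II$ in the ranges stated above.

\appendix
\section*{Appendix}

\section{Short proofs}\label{app:short}

Write $\Delta^2g(k)=g(k+1)-2g(k)+g(k-1)$, and set
\[
\Lambda(g)=-\sum_{k=1}^{n-1}c_k\,\Delta^2g(k),
\]
so that $\phi(\X)=\Lambda(r)$. For $2\le k\le n-2$, the coefficient of $g(k)$ in $\Lambda(g)$ is $-\Delta^2c_k$.

\begin{proof}[Proof of Prop.~\ref{prop:sample}]
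The known entropies give $s_i=I(X_i;\X^{-i})$, and $\sum_is_i=\Sigma$. Choose $i$ with probability $s_i/\Sigma$, order the other variables uniformly at random, and draw $y$ uniformly from $(0,s_i]$. Let $J(k)$ be the mutual information between $X_i$ and the first $k$ of the other variables. It is nondecreasing, with $J(0)=0$ and $J(n-1)=s_i$.

Output the least $k$ with $J(k)\ge y$. Bisection finds it from at most $\lceil\log n\rceil$ values of $J$, each costing two entropies. By the chain rule, the output equals $k$ with probability
\[
\sum_i\frac{\E[J(k)-J(k-1)\mid i]}{\Sigma}=\frac{nu_k}{\Sigma}=\mu_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Eqs.~\eqref{eq:updet} and \eqref{eq:upran}]
Evaluate all subsets of size below $K$ or above $n-K$. Since $\binom n{k-1}\le\frac12\binom nk$ for $k\le n/3$, there are at most $4\binom n{K-1}<16N$ of them. They include the terms of $\Sigma$. If $U=0$, output zero.

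Put $\rho_k=c_k-\bar c_k$ for $K\le k\le n-K$, and $\rho_k=0$ otherwise. The sequence $c-\rho$ is affine on $[K-1,n-K+1]$. Hence $\sum_k(c_k-\rho_k)u_k$ involves no $r_k$ with $K\le k\le n-K$, and is known exactly. The remainder $U\sum_k\rho_k\mu_k$ has modulus at most $d_NU$, which gives Eq.~\eqref{eq:updet}.

Now estimate the remainder from $m=\lceil N/\log n\rceil$ samples of $\mu$. This costs at most $8N$ more entropies. The estimate is unbiased and has standard deviation at most $d_NU/\sqrt m$, which gives Eq.~\eqref{eq:upran}.
\end{proof}

The lower bounds reduce to estimating the mean of a Boolean vector. Call a system \emph{linear} if its alphabets are vector spaces over a finite field and it is uniform on a subspace of their product.

\begin{definition}
A \emph{test family} for $(\phi,N)$ consists of linear systems $\X_P$ on common alphabets, indexed by $P\in\{0,1\}^M$ with $M\ge4N$, such that:
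\begin{itemize}
\item[(i)] each $H(\X_P^a)$ depends on at most one coordinate of $P$, and $H(\X_P)$ depends on none;
\item[(ii)] $\phi(\X_P)=\phi(\X_0)-\Gamma\bar P$ for a constant $\Gamma$, where $\bar P$ is the mean of the coordinates of $P$.
\end{itemize}
Its \emph{strength} is $|\Gamma|/\max_PU(\X_P)$, with $0/0=0$. Let $\eta(\phi)$ be the supremum of the strengths, for the given $N$.
\end{definition}

The next lemma combines Bakhvalov's method for integration lower bounds~\cite{novak} with the duality of linear codes.

\begin{lemma}\label{lem:test}
One has $\eta(\phi^*)=\eta(\phi)$, and
\[
\ed(\phi,N)\ge\frac{\eta(\phi)}3,\qquad\er(\phi,N)\ge\frac{\eta(\phi)}{14\sqrt N}.
\]
\end{lemma}

\begin{proof}
Let $\X$ be linear with alphabets $\mathcal X_i$, and let $\widetilde\X$ be uniform on the dual subspace. Rank--nullity gives
\[
H(\widetilde\X^a)=\sum_{i\in a}\log|\mathcal X_i|+H(\X^{-a})-H(\X),
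\]
so $u_k(\widetilde\X)=u_{n-k}(\X)$. Dualising thus turns a test family for $\phi$ into one for $\phi^*$ of equal strength.

Run a deterministic procedure on $\X_0$. Its answers involve at most $N$ coordinates of $P$. Setting all other coordinates to one leaves the answers unchanged and moves $\phi$ by at least $3|\Gamma|/4$. The output therefore misses by at least $3|\Gamma|/8$ on one of the two systems.

For the randomised bound, take $2N$ disjoint groups of $\lfloor M/(2N)\rfloor\ge M/(4N)$ coordinates. Let $P$ equal an independent fair bit on each group, and zero elsewhere. Fix the coins of the procedure, and at each evaluation reveal the bit of the group concerned. At the end, at least $N$ bits remain independent and fair.

A sum $S$ of at least $N$ independent fair signs is symmetric. By H\"older's inequality, for every real $x$,
\[
\E|S-x|\ge\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{N/3}.
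\]
The output thus misses by at least $|\Gamma|\sqrt{N/3}/(8N)\ge|\Gamma|/(14\sqrt N)$ on average. Averaging over the coins, some $P$ has at least this expected deviation.
\end{proof}

\section{Systems with a hidden switch}\label{app:systems}

Fix a finite field $\F$ of characteristic two with more than $n$ elements, and distinct nonzero $\alpha_1,\dots,\alpha_n\in\F$. A \emph{scheme} consists of a uniform secret $\sigma\in\F^L$ and shares $S_i$ that are linear functions of $\sigma$ and of independent uniform randomness. Every set $a$ must be either \emph{authorised}, meaning that $\bm S^a$ determines $\sigma$, or such that $\bm S^a$ is independent of $\sigma$. Entropies are now measured in units of $H(\sigma)$, which does not affect strengths.

\begin{lemma}\label{lem:slice}
Let $B\subseteq I_n$ have size $b$, let $1\le t<b$, and put $L=2^{2^b-1}$. Let $P:2^B\to\{0,1\}$ vanish outside the sets of size $t$. There is a scheme with shares $S_i\in\F^{4L}$, $i\in B$, in which $a\subseteq B$ is authorised exactly when $|a|>t$ or $P(a)=1$. Moreover,
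\begin{align}
H(\bm S^a)&=\min\{4|a|,4t+1\},\label{eq:HS}\\
H(\bm S^a|\sigma)&=4\min\{|a|,t\}-P(a).\label{eq:HSs}
\end{align}
\end{lemma}

\begin{proof}
Let $W$ be the set of functions $\omega:2^B\to\{0,1\}$, with addition modulo two. Let $V=\F^W$, which has dimension $2L$, or two units. For $a\subseteq B$ define
\[
\omega^a(x)=\omega(x\triangle a),\qquad(\tau_av)(\omega)=v(\omega^a).
\]
Then $\tau_a\tau_{a'}=\tau_{a\triangle a'}$, so the operators $T_i=\alpha_i\tau_{\{i\}}$ commute. In characteristic two, $T_i^2=\alpha_i^2$ and $(T_i-T_l)^2=(\alpha_i-\alpha_l)^2$, and these are nonzero scalars for $i\ne l$. The Vandermonde matrices $(T_i^m)_{i\in a,\,0\le m<|a|}$ and $(T_i^m)_{i\in a,\,1\le m\le|a|}$ thus have invertible determinants, and act bijectively on $V^{|a|}$.

To \emph{distribute} a vector $v\in V$, draw $f_1,\dots,f_{t-1}$ uniformly from $V$. Draw $f_0$ uniformly among the vectors supported on $\{\omega:\omega(\varnothing)=1\}$, and put $f_t=v$. With $f(x)=\sum_mx^mf_m$, party $i$ receives $f(T_i)$. Fewer than $t$ parties see uniform values independent of $v$. More than $t$ parties recover $f$.

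If $|a|=t$, the values seen by $a$ are equivalent to the coefficients of
\[
f(x)-\prod_{i\in a}(x-T_i)\,v,
\]
which has degree below $t$ and the same values at the $T_i$, $i\in a$. Its $t-1$ nonconstant coefficients are uniform and independent of $(f_0,v)$. Its constant coefficient is $f_0+(\prod_{i\in a}\alpha_i)\tau_av$. This is uniform noise where $\omega(\varnothing)=1$, and it reveals $v(\omega^a)$ where $\omega(\varnothing)=0$. Note that $\omega^a(a)=\omega(\varnothing)$. So $a$ sees exactly the restriction of $v$ to $\{\omega:\omega(a)=0\}$, together with $2t-1$ units of independent noise.

Let $\sigma$ be uniform in the $L$-dimensional subspace of $V$ defined by $\sigma(\omega)=\sigma(\omega+1)$. Let $v$ be independent and uniform in $V$. With independent randomness, distribute both $v$ and
\[
v'(\omega)=(v+\sigma)(\omega+P+1).
\]
Sets with $|a|<t$ see $4|a|$ units of noise. Sets with $|a|>t$ recover $\sigma$, $v$ and all the remaining randomness, which amounts to $1+2+2(2t-1)=4t+1$ units.

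A set of size $t$ sees $4t-2$ units of noise, the vector $v$ on $\{\omega(a)=0\}$, and the vector $v+\sigma$ on $\{\omega(a)=P(a)+1\}$. If $P(a)=1$ these halves of $W$ coincide. The set then learns $\sigma$ on that half, and hence everywhere. If $P(a)=0$ the halves are disjoint, and the view is independent of $\sigma$. In both cases the two restrictions are jointly uniform, so the entropy is $4t$. This proves Eq.~\eqref{eq:HS}. Subtracting $I(\bm S^a;\sigma)$ gives Eq.~\eqref{eq:HSs}.
\end{proof}

\begin{lemma}\label{lem:switch}
Take a scheme on $I_n$, in which some shares may be constant. Let $0\le j<j'\le n$ and $\ell=j'-j$. There is a linear system with
\begin{equation}\label{eq:switch}
H(\X^a)=\ell H(\bm S^a)+
\begin{cases}
\min\{|a|,j\},&a\text{ authorised},\\
\min\{|a|,j'\},&\text{otherwise}.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be a uniformly random polynomial of degree below $j'$ with coefficients in $\F^L$. Share each of its top $\ell$ coefficients by an independent copy of the scheme. Let $X_i$ consist of $g(\alpha_i)$ and the $\ell$ shares of party $i$. Given the shares of $a$, the top coefficients are known if $a$ is authorised and are uniform otherwise. The other $j$ coefficients remain independent and uniform. Polynomial interpolation gives Eq.~\eqref{eq:switch}.
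\end{proof}

Define the ramp $R_{j,j'}(k)=\min\{k,j'\}-\min\{k,j\}$. Let $\theta_{b,t}(k)$ be the probability that a uniform $k$-subset of $I_n$ has exactly $t$ elements in $\{1,\dots,b\}$.

\begin{lemma}\label{lem:ramp}
If $b\le n$, $\binom bt\ge4N$ and $0\le j<j'\le n$, then
\[
|\Lambda(\theta_{b,t}R_{j,j'})|\le\eta(\phi)\Big(1+\frac{4(j'-j)b}{n}\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:switch} to the scheme of Lemma~\ref{lem:slice} on $B=\{1,\dots,b\}$, with constant shares outside $B$. Since Eq.~\eqref{eq:HS} does not involve $P$,
\[
H(\X_P^a)=H(\X_0^a)-P(a\cap B)\,R_{j,j'}(|a|).
\]
Averaging over $|a|=k$ gives $r_k(\X_P)=r_k(\X_0)-\bar P\,\theta_{b,t}(k)R_{j,j'}(k)$. This is a test family with $M=\binom bt$ and $\Gamma=\Lambda(\theta_{b,t}R_{j,j'})$. By Eq.~\eqref{eq:U}, $U\le r_1\le1+4(j'-j)b/n$.
\end{proof}

\section{Lower bounds for arbitrary metrics}\label{app:lower}

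Assume Eq.~\eqref{eq:range} and write $\eta=\eta(\phi)$. By Lemma~\ref{lem:test}, it remains to prove that $d_N=O(\eta\log^2\!N\log n)$. For a finitely supported sequence $g$ on $\mathbb Z$, put $\kappa(g)=\sum_k|\Delta^2g(k)|$. We begin with three estimates.

First, for $K\le k\le n-K$, take $b=n$, $t=k$ and $(j,j')=(k-1,k)$ in Lemma~\ref{lem:ramp}. Then $\theta_{b,t}R_{j,j'}$ is the indicator of $k$. By linearity, every $g$ supported in $[K,n-K]$ satisfies
\begin{equation}\label{eq:l1}
|\Lambda(g)|\le5\eta\sum_k|g(k)| .
\end{equation}

Second, let $g$ be supported in $[1,m]$ for an integer $m\le n-1$. Decompose the positive and negative parts of $g(k)-g(k-1)$ into level sets, and each level set into maximal intervals. The indicator of $(j,j']$ is the difference sequence of $R_{j,j'}$. This writes $g$ as a combination of ramps with $0\le j<j'\le m+1$, whose coefficients have absolute sum $\kappa(g)/2$. Hence, if $b\le n$ and $\binom bt\ge4N$,
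\begin{equation}\label{eq:kappa}
|\Lambda(\theta_{b,t}\,g)|\le\frac{\eta\,\kappa(g)}2\Big(1+\frac{4(m+1)b}n\Big).
\end{equation}

Third, for real $s\ge1$ let $\chi_s(k)=\min\{1,\max\{0,2-k/s\}\}$. If $g$ vanishes for $k\le0$, then
\begin{equation}\label{eq:cut}
\kappa(\chi_sg)\le9\kappa(g).
\end{equation}
To see this, write $\Delta g(k)=g(k+1)-g(k)$ and $\chi=\chi_s$. Then
\begin{align*}
\Delta^2(\chi g)(k)={}&\chi(k)\Delta^2g(k)+g(k)\Delta^2\chi(k)\\
&+(\Delta\chi\,\Delta g)(k)+(\Delta\chi\,\Delta g)(k-1).
\end{align*}
We have $|\Delta g|\le\kappa(g)$ and $|g(k)|\le\kappa(g)|k|$. Also $\sum|\Delta\chi|=1$ and $\sum|\Delta^2\chi|\le2/s$, while $\Delta^2\chi$ vanishes beyond $3s$. The four terms therefore contribute at most $1$, $6$, $1$ and $1$ times $\kappa(g)$.

\begin{lemma}\label{lem:low}
If $f$ is supported in $[K,2n/3]$ and $\kappa(f)\le18$, then $|\Lambda(f)|=O(\eta\log^2\!N\log n)$.
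\end{lemma}

\begin{proof}
Put $t=\lceil30\log N\rceil$, $b_0=\lceil6t/5\rceil$ and $s_b=2nt/b$. For $b\ge b_0$ we have $\binom bt\ge\binom{b_0}{b_0-t}\ge2^{t/5}\ge4N$. Define
\[
F(k)=\sum_{b_0\le b\le n}\frac tb\,\theta_{b,t}(k)\,\chi_{s_b}(k)f(k).
\]
The sequence $\chi_{s_b}f$ vanishes beyond $2s_b$. Equations~\eqref{eq:kappa} and~\eqref{eq:cut} thus give $|\Lambda(\theta_{b,t}\chi_{s_b}f)|=O(\eta t)$. Summing over $b$,
\begin{equation}\label{eq:F}
|\Lambda(F)|=O(\eta t^2\log n).
\end{equation}

We now compare $F$ with $f$. For $t\le k\le2n/3$, let $Z$ be the $t$-th smallest element of a uniform $k$-subset of $I_n$. Then $\Pr(Z=b)=(t/b)\theta_{b,t}(k)$, and therefore
\[
|f(k)-F(k)|\le|f(k)|\big[\Pr(Z<b_0)+\Pr(Z>2nt/k)\big].
\]
We bound both probabilities by the Chernoff--Hoeffding inequalities, which hold for sampling without replacement~\cite{hoeffding}.

If $Z<b_0$, the first $b_0-1<6t/5$ positions contain at least $t$ elements, against a mean of at most $4t/5$. This has probability at most $e^{-t/15}$. If $Z>2nt/k$, then $2nt/k<n$, and the first $\lfloor2nt/k\rfloor$ positions contain at most $t-1$ elements, against a mean of at least $2t-1$. This has probability at most $e^{-t/8}$. Both bounds are at most $N^{-2}\le n^{-2}$.

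For $k<t$ we have $F(k)=0$, and $|f(k)|\le18k$ for all $k\ge0$. Hence $\sum_k|f(k)-F(k)|\le9t^2+36$. As $f-F$ is supported in $[K,n-K]$, Eq.~\eqref{eq:l1} gives $|\Lambda(f-F)|=O(\eta t^2)$. Adding Eq.~\eqref{eq:F} completes the proof.
\end{proof}

\begin{proof}[Proof of Eqs.~\eqref{eq:lowdet} and \eqref{eq:lowran}]
Let the defect be attained at $k_0$, and put $k_-=K-1$ and $k_+=n-K+1$. Define
\[
g(k)=\frac{(\min\{k,k_0\}-k_-)(k_+-\max\{k,k_0\})}{k_+-k_-}
\]
on $[k_-,k_+]$, and $g=0$ elsewhere. Its second difference is $-1$ at $k_0$. At $k_-$ and $k_+$ it equals the weights that express $k_0$ as a convex combination of these two points, and it vanishes elsewhere. Thus $\kappa(g)=2$ and $|\Lambda(g)|=|c_{k_0}-\bar c_{k_0}|=d_N$.

Let $\chi=\chi_{n/3}$, so that $\chi(k)+\chi(n-k)=1$. Put $f_1(k)=\chi(k)g(k)$ and $f_2(k)=\chi(k)g(n-k)$. Then $g(k)=f_1(k)+f_2(n-k)$, whence
\[
\Lambda(g)=\Lambda(f_1)+\Lambda^*(f_2),
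\]
where $\Lambda^*$ is the functional of $\phi^*$. By Eq.~\eqref{eq:cut}, both $f_1$ and $f_2$ satisfy the hypotheses of Lemma~\ref{lem:low}. Apply that lemma to $\phi$ and to $\phi^*$, and use $\eta(\phi^*)=\eta$. This gives $d_N=O(\eta\log^2\!N\log n)$, as required.
\end{proof}

\section{Indistinguishable orders}\label{app:hide}

\begin{proof}[Proof of Th.~\ref{th:hide}]
Put $\ell=j'-j$, $p=(j+1)/n$, $p'=(j'+1)/n$, and
\[
b=\lceil10\log N\rceil,\qquad m=\lceil128\,b\ln(4/\delta)\rceil .
\]
Since $\ell\ge1$, a small $\gamma_\delta$ forces $n$ and $N$ to be large. In particular, $p,p'\in[1/4,4/5]$.

Let $t$ be a mode of the distribution $\mathrm{Bin}(b,p)$, so that $1\le t<b$. Let $\pi$ be the probability of $t$, and $s$ the probability of a value at least $t$. By Chebyshev's inequality, at most $3\sqrt b$ integers carry at least $3/4$ of the mass, so $\pi\ge1/(4\sqrt b)$. Note also that $N(4/5)^b\le N^{-2}$. For small enough $\gamma_\delta$ we therefore have
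\begin{equation}\label{eq:small}
\frac{4\ell bm}n\le\frac\delta2,\qquad\frac{\ell b}n+N\Big(\frac45\Big)^b\le\frac\pi4 .
\end{equation}

\emph{Construction.} Choose disjoint blocks $B_1,\dots,B_m\subseteq I_n$ of size $b$. Split a secret into $m$ pieces by Shamir's scheme with threshold $z=\lceil(s-\pi/2)m\rceil$. That is, the pieces are the values at $\alpha_1,\dots,\alpha_m$ of a uniform polynomial of degree below $z$ whose constant term is the secret. Share the $i$-th piece within $B_i$ by Lemma~\ref{lem:slice}, using a predicate $P_i$ and independent randomness.

In this composite scheme, let $w(a)$ count the blocks in which $a$ is authorised. Then $a$ is authorised overall exactly when $w(a)\ge z$, and it is independent of the secret otherwise. By Eq.~\eqref{eq:HSs},
\begin{align*}
H(\bm S^a)={}&\min\{w(a),z\}\\
&+\sum_i\big[4\min\{|a\cap B_i|,t\}-P_i(a\cap B_i)\big].
\end{align*}
Apply Lemma~\ref{lem:switch}. In the resulting system, the entropy of a set $a$ depends on the predicates only through the values $P_i(a\cap B_i)$. Moreover, $U\le r_1\le1+\delta/2$ by Eq.~\eqref{eq:small}.

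Let $\X$ be the system in which each $P_i$ equals one on all $t$-subsets of $B_i$. Run the procedure on $\X$. Let $\X'$ be the system in which $P_i$ equals one only on those $t$-sets of the form $a\cap B_i$ with $a$ evaluated in this run. By induction on the evaluations, the procedure receives the same answers from $\X'$.

\emph{Typical sets.} Include each index in $a$ independently with probability $p$. In $\X$, the blocks are then authorised independently with probability $s$. By Hoeffding's inequality, $a$ is unauthorised with probability at most $e^{-m\pi^2/2}\le\delta/4$.

Now use the inclusion probability $p'$. Each subset of a block occurs with probability at most $(4/5)^b$. In $\X'$, a block is thus authorised with probability at most
\[
s-\pi+b(p'-p)+N(4/5)^b\le s-3\pi/4 .
\]
So $a$ is authorised with probability at most $e^{-m\pi^2/8}\le\delta/4$.

Authorisation is monotone in $a$, and a binomial distribution with an integer mean has that mean as a median~\cite{kaas}. Passing to sets of fixed size therefore costs at most a factor two. A uniform $(j+1)$-set is authorised in $\X$, and a uniform $(j'+1)$-set is unauthorised in $\X'$, each with probability at least $1-\delta/2$.

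\emph{Dominant orders.} Compute $I(X_i;X_l|\X^a)$ from Eq.~\eqref{eq:switch}. The first term of that equation contributes $\ell I(S_i;S_l|\bm S^a)\ge0$. If $|a|=j-1$ and $a\cup\{i,l\}$ is authorised, the second term contributes $j+j-(j-1)-j=1$. Hence $u_j(\X)\ge1-\delta/2$.

If $|a|=j'-1$ and $a\cup\{i,l\}$ is unauthorised, then so are its subsets, and the second term again contributes one. Hence $u_{j'}(\X')\ge1-\delta/2$. Dividing by $U\le1+\delta/2$ proves both claims.
\end{proof}

\section{Analysis of specific metrics}\label{app:specific}

\begin{proof}[Proof of Cor.~\ref{cor:II}]
Put $j=\lfloor n/2\rfloor$ and $D=|c_j|=\max_k|c_k|$. The output zero has error at most $D$. Conversely, take a deterministic procedure with error $e$, and add the $2n+1$ terms of $\Sigma$ to its evaluations. For fixed $\delta$ and large $n$, Th.~\ref{th:hide} applies to the enlarged procedure with $j'=j+1$.

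The two systems produce the same output and have the same $U>0$. Their values of $\II/U$ lie within $2\delta D$ of $c_j$ and $c_{j+1}$, respectively. Since $c_{j+1}=-(1-O(1/n))c_j$, we get $2e\ge(2-4\delta-O(1/n))D$. Finally, $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:uk}]
For $\phi=u_k$, the indicator of $k$ has $\Lambda=2$. Lemma~\ref{lem:ramp} with $b=n$, $t=k$ and $(j,j')=(k-1,k)$ gives $\eta\ge2/5$. Lemma~\ref{lem:test} then gives both lower bounds.

The output $U/2$ has error at most $1/2$. The sampler of Prop.~\ref{prop:sample} returns $k$ exactly when $J(k-1)<y\le J(k)$, and four entropies decide this event. The budget thus allows $\Theta(N)$ independent trials with success probability $\mu_k$, which gives error $O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tse}]
Draw $p$ uniformly from $[0,1]$ and include each index in $a$ with probability $p$. Then $|a|$ is uniform on $\{0,\dots,n\}$. With $G(a)=I(\X^a;\X^{-a})$, summation by parts gives
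\[
\TSE=\sum_{k=0}^n\Big(r_k-\frac knr_n\Big)=\frac{n+1}2\,\E G(a).
\]
For any nonnegative submodular $G$ and any set $x$, Lemma~2.3 of Ref.~\cite{fmv} gives $\E[G(a)\mid p]\ge p(1-p)[G(x)+G(-x)]$. Our $G$ is nonnegative, submodular and invariant under complementation. Integrating over $p$ yields $\max G\le3\E G$, and so $\mathrm{Var}\,G\le2(\E G)^2$. The mean of $m$ independent samples uses $2m+1$ entropies and has relative error at most $\sqrt{2/m}$.

For the lower bounds, put $t=\lceil\log(4N)\rceil$ and $b=2t\le n$, so that $\binom bt\ge4N$. Let $\X_P$ consist of the shares of Lemma~\ref{lem:slice} conditioned on $\sigma=0$, with constants outside $B$. By linearity, its entropies are given by Eq.~\eqref{eq:HSs}. This is a test family with $U\le4b/n$ and
\[
\Gamma=\sum_{k=0}^n\theta_{b,t}(k)=\frac{n+1}{b+1},
\]
because the random set $a$ above has $|a\cap B|$ uniform on $\{0,\dots,b\}$. Thus $\eta(\TSE)\ge n^2/(4b(b+1))$. Since $\TSE\le n^2U/8$, relative error $\varepsilon$ implies error at most $\varepsilon n^2/8$. Lemma~\ref{lem:test} and $b=O(\log N)$ give both claims.
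\end{proof}

\end{document}
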